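\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{o_{\PP}}
\newcommand{\Op}{O_{\PP}}
\newcommand{\nt}{\lfloor nt\rfloor}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Residual change point tests with dependent functional covariates:
a sharp penalty threshold and a lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual-based test for a change in the error distribution of a functional
linear model is known to be asymptotically distribution-free for independent
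covariates. We ask how far independence can be relaxed. The errors are iid and
independent of the covariates, with a Lipschitz density and four moments. The
slope has Sobolev smoothness greater than two and is estimated by penalized
least squares with penalty $n^{-5/4}\le\lambda_n=o(n^{-1/2})$. Then the test is
valid for all square-integrable stationary $\beta$-mixing covariates, however
slowly they mix, if and only if $\lambda_n=O(1/n)$. For the regenerative ones
among them whose cycle length has a moment of order $s\in[1,2)$, the condition
is $\lambda_n=O(n^{-1/s})$. Without $\beta$-mixing there is an obstruction for
every estimator. For Gaussian errors we construct Gaussian covariates,
arbitrarily close to short memory, for which no statistic approximates the
error-based test process for all slopes, and we find the exact worst-case
distribution of the approximation error.
\end{abstract}

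\noindent MSC 2020 Classification: Primary 62R10; Secondary 62G10, 62G30, 62M10

\noindent Keywords and Phrases: absolute regularity, change points, functional
time series, residual processes, undersmoothing

\section{Introduction}

Let $Y=\alpha+\langle X,\beta\rangle+\eps$ be a regression model with a real
response and a covariate in a separable Hilbert space. Neumeyer and Selk (2024)
test whether the law of $\eps$ changes during the sampling period. They insert
residuals into the classical Kolmogorov--Smirnov change point statistic, see
Picard (1985), and prove that the residual-based and the error-based test
processes are asymptotically equivalent. No rate is required of the estimator
$\hat\beta$, because estimation adds the same term to the empirical distribution
functions of the early and the late residuals. The argument uses independent
covariates. In their concluding section the authors expect an extension to
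stationary $\beta$-mixing data, possibly with lagged responses among the
covariates. They do not specify a mixing rate.

In finite dimensions the dependence of the covariates hardly matters. For smooth
error distributions the effect of estimation is proportional to
$$n^{-1/2}\Big\langle \sum_{i\le nt}(X_i-\overline X_n),\hat\beta-\beta\Big\rangle,$$
which vanishes for ergodic covariates and a root-$n$ consistent estimator. We
show that the functional model behaves differently. For a smooth slope, the
penalized estimator of Yuan and Cai (2010), and iid errors independent of the
covariates, we obtain the following under the regularity assumptions
(b.1)--(b.3) of Section 2.
\begin{itemize}
\item If the penalty is $\lambda_n=O(1/n)$, the equivalence holds for all
$\beta$-mixing covariates. No mixing rate is needed, and lagged responses are
allowed.
\item For every other penalty sequence there are bounded $\beta$-mixing
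covariates for which the probability of a false rejection tends to one along a
subsequence. For regenerative covariates we find the exact trade-off between
the penalty and the moments of the cycle length.
\item Ergodicity cannot replace $\beta$-mixing, whatever estimator is used. For
Gaussian errors the best possible worst-case distance from the error-based
process is a Kolmogorov variable divided by $\sqrt{2\pi}$.
\end{itemize}

Residual change point tests for parametric time series go back to Bai (1994) and
Koul (1996). Selk and Neumeyer (2013) treat nonparametric autoregression under
rate conditions on the mixing coefficients. Lorek and Kulik (2011) study
residual processes when the errors have long memory. The recent work on
goodness-of-fit in functional linear models (arXiv:2511.23137) keeps the iid
assumption. The usual tool for $\beta$-mixing data, the invariance principle of
Doukhan, Massart and Rio (1995), needs summable coefficients. Deb and Mukherjee
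(2024) bound empirical processes under slower mixing, and uniform laws of large
numbers need no rate at all (Nobel and Dembo, 1993). We know of no earlier
distributional result for these tests with an infinite-dimensional parameter and
no mixing rate, and of no earlier necessary condition on the penalty.

Several ingredients are borrowed. Undersmoothing is familiar from partial spline
models, see Rice (1986). Our main lemma uses the regret inequality of Vovk
(2001) and Azoury and Warmuth (2001). Regret bounds were combined with mixing by
Agarwal and Duchi (2013) and Ab\'el\`es, Clerico and Neu (2024). Renewal chains
are a classical source of slowly mixing counterexamples, see Davydov (1973). The
Gaussian example combines the aggregation of autoregressions (Granger, 1980)
with the observation of Phillips (1998) that many independent persistent
processes can imitate a deterministic trend.

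Section 2 contains the positive result and Section 3 its converse. The lower
bound for arbitrary estimators is in Section 4, lagged responses are treated in
Section 5, and Section 6 lists what remains open. The proofs of the lemmas and
theorems are collected in the appendix.

\section{Model, assumptions and validity of the test under mixing}

Let $\mathcal H$ be a Hilbert space with orthonormal basis $(\phi_j)_{j\ge1}$.
We observe $(X_i,Y_i)$ with
$$Y_i=\alpha+\langle X_i,\beta\rangle+\eps_i,\qquad i=1,\dots,n.$$
The parameters are estimated by
\begin{equation}\label{est}
(\hat\alpha,\hat\beta)\in\arg\min_{a,w}\Big\{\frac1n\sum_{i=1}^n
\big(Y_i-a-\langle X_i,w\rangle\big)^2+\lambda_nJ(w)\Big\},\qquad
J(w)=\sum_{j}\nu_j\langle w,\phi_j\rangle^2 .
\end{equation}
Here $\nu_j=0$ for $j\le j_0$, and for $j>j_0$ the ratio $\nu_j/j^{2m}$ is
bounded away from zero and infinity, for some $m>2$. This covers
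$\mathcal H=L^2([0,1])$ with $J(w)=\|w^{(m)}\|^2$, written in its eigenbasis
(see Utreras, 1988), which is Example 3.3 of Neumeyer and Selk (2024).

The residuals are $\hat\eps_i=\eps_i-\Delta_i$, where
$\Delta_i=\hat\alpha-\alpha+\langle X_i,\hat\beta-\beta\rangle$. Let
$u_k\in\R^n$ have the entries $u_k(i)=I\{i\le k\}-k/n$. The test rejects for
large values of
$$T_n=\sup_{t\in[0,1],\,z\in\R}|\hat G_n(t,z)|,\qquad
\hat G_n(t,z)=\frac1{\sqrt n}\sum_{i=1}^nu_{\nt}(i)\,I\{\hat\eps_i\le z\}.$$
Let $G_n$ be the same process with $\eps_i$ in place of $\hat\eps_i$. The
property in question is
\begin{equation}\label{equiv}
\sup_{t,z}|\hat G_n(t,z)-G_n(t,z)|=\op(1).
\end{equation}
For iid errors with a continuous distribution function it implies that $T_n$
converges in law to the supremum norm of a completely tucked Brownian sheet
(Bickel and Wichura, 1971), so that the classical critical values apply. We use
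the following assumptions.

\begin{itemize}
\item[\bf (b.1)] $(X_i)_{i\in\mathbb Z}$ is strictly stationary,
$E\|X_0\|^2<\infty$, and $J(\beta)<\infty$.
\item[\bf (b.2)] The errors are iid, centered and independent of the covariates,
with $E\eps_1^4<\infty$. Their distribution function $F$ has a Lipschitz
continuous density $f$.
\item[\bf (b.3)] The penalty is deterministic and
$n^{-5/4}\le\lambda_n=o(n^{-1/2})$.
\end{itemize}

\begin{rem}\rm
Nothing is assumed about the eigenvalues of the covariance operator, and $\beta$
need not be identifiable. Assumption (b.2) is stronger than the H\"older
continuity of $F$ that suffices for independent covariates. The smoothness
required is about that of Section 6 in Neumeyer and Selk (2024).
\end{rem}

The first lemma isolates the term through which dependence acts.

\begin{lemma}\label{lem-exp}
Under (b.1)--(b.3), uniformly in $t\in[0,1]$ and $z\in\R$,
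\begin{equation}\label{expansion}
\hat G_n(t,z)=G_n(t,z)+f(z)\,n^{-1/2}u_{\nt}^\top\Delta+\op(1).
\end{equation}
\end{lemma}

Let $b(q)$ be the total variation distance, as a supremum over events, between
the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge q}$ and the product of their
laws. The covariates are $\beta$-mixing if $b(q)\to0$. Put
$$d_n=\lambda_n^{-1/(2m+1)},\qquad
\kappa_n=\min_{1\le q\le n}\Big\{b(q)+\frac{q\,d_n}{n}\Big\}.$$
Under (b.3) we have $d_n\le n^{1/4}$, so $\kappa_n\to0$ for every $\beta$-mixing
sequence.

\begin{theo}\label{theo-mix}
Assume (b.1)--(b.3) and let the covariates be $\beta$-mixing. If
$n\lambda_n\,\kappa_n\log^2\kappa_n\to0$, then (\ref{equiv}) holds. In
particular it holds for every mixing rate if $\lambda_n=O(1/n)$.
\end{theo}

The partial sums of the covariates may be almost of order $n$ here, so the proof
cannot use a central limit theorem for them. We use a self-normalized quantity
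instead. Let $H$ be the hat matrix of (\ref{est}), which maps responses to fitted
values, and let
$$\Gamma_n=\max_{k\le n}\ u_k^\top Hu_k/n .$$
It measures how well a penalized regression on the covariates can tell early
observations from late ones.

\begin{lemma}\label{lem-gamma}
Under (b.1) and (b.3), $\beta$-mixing covariates satisfy
$\Gamma_n=\Op(\kappa_n\log^2\kappa_n)$.
\end{lemma}

\begin{rem}\rm
The small penalty does not harm the asymptotic power. Relation (\ref{equiv})
carries over to contiguous alternatives. Under a fixed change between two
centered continuous error laws with finite variances, (\ref{basic}) and
(\ref{trace}) in the appendix still give $\sum_i\Delta_i^2=\op(n)$. For each
$\eta>0$ only $\op(n)$ residuals then differ from their errors by more than
$\eta$. Hence $\sup|\hat G_n-G_n|=\op(\sqrt n)$, and the test is consistent for
a change at a fixed fraction of the sample.
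\end{rem}

\section{Sharpness of the penalty condition and examples}

We call $(X_i)$ regenerative if there are random times $0<S_1<S_2<\cdots$ such
that the cycles $(X_i)_{S_l\le i<S_{l+1}}$, $l\ge1$, are iid and independent of
$(S_1,(X_i)_{i<S_1})$. The cycle length is $\tau=S_2-S_1$. Functions of positive
recurrent Markov chains on countable state spaces are examples. We write
$\beta_j=\langle\beta,\phi_j\rangle$, and $T_n(\lambda)$ for the test statistic
computed with penalty $\lambda$.

\begin{theo}\label{theo-counter}
Let the errors be iid, centered, of finite variance and independent of the
covariates. Let $J(\beta)<\infty$ and $\beta_j\ne0$ for infinitely many $j$. Let
$s\in[1,2)$, and let $(\lambda_n)$ be any positive sequence with
$\limsup n^{1/s}\lambda_n=\infty$. Then there is a strictly stationary,
regenerative, $\beta$-mixing covariate sequence with
$$\|X_i\|\le1,\qquad E\tau^s<\infty,\qquad b(q)=O(q^{1-s}),$$
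such that $\inf_{\lambda\ge\lambda_n}T_n(\lambda)\to\infty$ in probability along
a subsequence.

Suppose in addition that $\lambda_n\ge n^{-\rho}$ for some $\rho\in(0,1/s)$, and
that $|\beta_j|\ge j^{-K}$ for some $K$ and all large $j$. Then the covariates
can be chosen so that the divergence holds along the full sequence.
\end{theo}

Because of the infimum, the theorem covers every data-driven penalty that is at
least $\lambda_n$ with probability tending to one. Among regenerative sequences
the example cannot be improved.

\begin{theo}\label{theo-reg}
Assume (b.1)--(b.3). Let the covariates be $\beta$-mixing and regenerative, with
$E\tau^s<\infty$ for some $s\in[1,2)$. If $\lambda_n=O(n^{-1/s})$, then
(\ref{equiv}) holds.
\end{theo}

Theorems \ref{theo-mix}, \ref{theo-counter} and \ref{theo-reg} together give
the following.

\begin{cor}
Assume (b.2) and (b.3), and consider the models that satisfy (b.1).
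\begin{itemize}
\item[(i)] Relation (\ref{equiv}) holds in all of them that have $\beta$-mixing
covariates if and only if $\lambda_n=O(1/n)$.
\item[(ii)] For $s\in[1,2)$, it holds in all of them that have $\beta$-mixing
regenerative covariates with $E\tau^s<\infty$ if and only if
$\lambda_n=O(n^{-1/s})$.
\end{itemize}
If the condition on $\lambda_n$ fails, the class contains a model in which
$\limsup_n\PP(T_n>x)=1$ for every critical value $x$.
\end{cor}

\begin{rem}\rm
The conditions (a.1)--(a.3) of Neumeyer and Selk (2024), namely consistency,
H\"older continuity and a Donsker property, can all hold in the counterexample.
Its construction leaves the law of the covariates free in infinitely many
directions, and we can make the covariance operator injective. Take the Sobolev
penalty, errors as in (b.2) and $\lambda_n=n^{-1/2}$. By (\ref{basic}) and
(\ref{trace}), $J(\hat\beta-\beta)\le J(\beta)+\op(1)$ and
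$\sum_i\Delta_i^2=\op(n)$. The empirical second moment operator of $(1,X_i)$
converges in norm to an injective limit, and Sobolev balls are compact. Hence
the estimators are consistent. With probability tending to one
$\hat\beta-\beta$ lies in a fixed Sobolev ball, so their Lemma 3.2 gives (a.3).
Thus in their Theorem 2.2 independence of the covariates cannot be replaced by
$b(q)=O(q^{-\theta})$ for any $\theta<1$.
\end{rem}

\begin{example}\rm\label{ex}
Let $m=3$ and $\lambda_n=n^{-7/8}$, which balances the two terms of the risk
bound $d_n/n+\lambda_n$. If $b(q)=O(q^{-\theta})$, the test is valid for
$\theta>1/6$ and can fail for $\theta<1/7$. For $\beta$-mixing regenerative
covariates $E\tau^{8/7}<\infty$ suffices, and no lower moment does. With
$\lambda_n=1/n$ the test is valid in all these cases.
\end{example}

\section{Covariates that are not $\beta$-mixing: a lower bound for all estimators}

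The failure in Theorem \ref{theo-counter} is removed by a smaller penalty. We
now give an example in which no choice of estimator restores (\ref{equiv}). Let
$\mathcal K(x)=\PP(\sup_t|B(t)|\le x)$ for a Brownian bridge $B$.

\begin{theo}\label{theo-lower}
Let the errors be iid standard normal and independent of the covariates.
\begin{itemize}
\item[(i)] Let $1\le h_n\uparrow\infty$. There is a centered stationary Gaussian
sequence $(X_i)$, whose scores $(\langle X_i,\phi_j\rangle)_i$ are independent
AR(1) processes with positive coefficients, such that
\begin{equation}\label{memory}
\sum_{k=0}^{n-1}E\langle X_0,X_k\rangle\le h_n\quad\text{for all }n
\end{equation}
and the following holds. For every $x>0$ and every sequence of processes
$\tilde G_n$ computed from the data there is a slope with $J(\beta)<\infty$ such
that, with $\alpha=0$,
$$\liminf_{n\to\infty}\PP\Big(\sup_{t,z}|\tilde G_n(t,z)-G_n(t,z)|\le x\Big)
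\le\mathcal K(\sqrt{2\pi}\,x).$$
\item[(ii)] Assume (b.3) and $n\lambda_n\to0$. Then in every model satisfying
(b.1), and for every $x>0$,
$$\liminf_{n\to\infty}\PP\Big(\sup_{t,z}|\hat G_n(t,z)-G_n(t,z)|\le x\Big)
\ge\mathcal K(\sqrt{2\pi}\,x).$$
\end{itemize}
\end{theo}

\begin{rem}\rm
The covariates in (i) form an ergodic functional autoregression, and any finite
set of their scores is geometrically $\beta$-mixing. The process $\tilde G_n$
may use the laws of the covariates and of the errors.

Condition (\ref{memory}) marks the edge of short memory. If centered Gaussian
covariates satisfy $\sum_k|E\langle X_0,X_k\rangle|<\infty$, then
$E\|\sum_{i\le k}X_i\|^4=O(k^2)$, and hence
$\max_{k\le n}\|\sum_{i\le k}X_i\|=\Op(\sqrt n)$. Under (b.1)--(b.3), Lemma
\ref{lem-exp} then gives (\ref{equiv}) whenever $\hat\beta$ is consistent.
\end{rem}

\section{Lagged responses}

Consider the stationary solution of
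$$Y_i=\alpha+\sum_{l=1}^p\gamma_lY_{i-l}+\langle X_i,\beta\rangle+\eps_i,
\qquad i\in\mathbb Z,$$
where $1-\sum_l\gamma_lz^l$ has no zero in the closed unit disc. We also observe
$Y_{1-p},\dots,Y_0$. The lags enter (\ref{est}) as unpenalized regressors, and
$\hat G_n$ is built from the resulting residuals. This is a linear case of the
time series model proposed by Neumeyer and Selk (2024).

\begin{theo}\label{theo-lag}
Assume (b.1)--(b.3) and $\lambda_n=O(1/n)$, and let $(X_i)$ be $\beta$-mixing.
Then (\ref{equiv}) holds in the model with lagged responses.
\end{theo}

\section{Concluding remarks}

A penalty chosen for estimating the slope can be unsuitable for testing the
errors. It shrinks directions of small variance. If the covariates stay in such
a direction for a long time, the shrinkage bias looks like a change in the error
law. The proof of Theorem \ref{theo-reg} makes this precise: the product of the
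penalty and the length of the longest cycle should be small.

Three questions remain open. For general sequences with a prescribed polynomial
mixing rate, our sufficient and necessary conditions do not meet, see Example
\ref{ex}. We do not know whether strong mixing without a rate suffices for
$\lambda_n=O(1/n)$. Finally, our positive results do not cover errors whose
distribution function is only H\"older continuous.

\appendix
\section{Proofs}

We write $|\cdot|$ for the Euclidean norm and $\lambda=\lambda_n$. The constants
$C$ and $c$ may depend on the model but not on $n$. For an interval
$I\subset\{1,\dots,n\}$ let $u_I(i)=I\{i\in I\}-\#I/n$, so that
$|u_I|^2\le\#I$. Let $\mathcal I_l$ be the family of the intervals
$((j-1)2^l,j2^l]$ contained in $\{1,\dots,n\}$. Each $u_k$ is a sum of vectors
$u_I$, with at most one $I$ from each $\mathcal I_l$.

We first collect some facts about penalized least squares. Put
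$$g(a,w)=(a+\langle X_i,w\rangle)_{i\le n},\qquad
N(a,w)^2=|g(a,w)|^2+n\lambda J(w).$$
Let $(a_y,w_y)$ be a fit to the response vector $y$, so that $Hy=g(a_y,w_y)$. The
matrix $H$ is symmetric with eigenvalues in $[0,1]$. With $J(\cdot,\cdot)$ the
bilinear form of $J$, the normal equations read
$(y-Hy)^\top g(a,w)=n\lambda J(w_y,w)$. They give
\begin{equation}\label{var}
y^\top Hy=N(a_y,w_y)^2=\sup_{a,w}\{2y^\top g(a,w)-N(a,w)^2\}.
\end{equation}
Let $\mu=g(\alpha,\beta)$ and $r=\mu-H\mu$. Then
$y^\top r=n\lambda J(w_y,\beta)$, and therefore
\begin{equation}\label{bias}
\Delta=H\eps-r,\qquad (y^\top r)^2\le n\lambda J(\beta)\,y^\top Hy,\qquad
|r|^2\le n\lambda J(\beta).
\end{equation}
The quantity $N(\alpha-a_\mu,\beta-w_\mu)^2$ is the excess of
$|\mu-g|^2+n\lambda J$ at $(\alpha,\beta)$ over its minimum, so it is at most
$n\lambda J(\beta)$. By linearity,
\begin{equation}\label{basic}
\big(|\Delta|^2+n\lambda J(\hat\beta-\beta)\big)^{1/2}
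\le(\eps^\top H\eps)^{1/2}+(n\lambda J(\beta))^{1/2}.
\end{equation}
Let $x_j=(\langle X_i,\phi_j\rangle)_{i\le n}$, and let $\mathcal V_D$ be the
span of $x_1,\dots,x_D$ and the constant vector. For $D\ge j_0$ and
$y\perp\mathcal V_D$, (\ref{var}) gives
$y^\top Hy\le\sum_{j>D}(y^\top x_j)^2/(n\lambda\nu_j)$. Taking
$D=j_0+\lceil d_n\rceil$, we obtain for $\lambda\le1$
\begin{equation}\label{trace}
E\tr H\le D+1+CD^{-2m}\lambda^{-1}E\|X_0\|^2\le Cd_n .
\end{equation}

\subsection{Proof of Lemma \ref{lem-exp}}

The discretization used here is standard, see Koul (2002). We state it in a form
that is needed twice more below.

\begin{lemma}\label{lem-net}
Let the errors be distributed as in (b.2). Let $\mathcal F_0$ be a
$\sigma$-field independent of $\eps_1,\dots,\eps_n$, and put
$\mathcal F_i=\mathcal F_0\vee\sigma(\eps_1,\dots,\eps_i)$. Suppose that a random
vector has the form $\Delta=h+V\zeta+e$, where
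\begin{itemize}
\item $h$ lies in an $\mathcal F_0$-measurable subspace of dimension at most
$D_n$, and $|h|=\Op(R_n)$;
\item the rows $V_i$ of the $n\times p$ matrix $V$ are
$\mathcal F_{i-1}$-measurable, $p$ is fixed, $\sum_i|V_i|^2=\Op(n)$, and
$|\zeta|=\Op(n^{-1/2})$;
\item with probability tending to one $|e_i|\le\delta_i$ for all $i$, where
$\delta$ is $\mathcal F_0$-measurable and $|\delta|=\op(1)$.
\end{itemize}
If $R_n,D_n\ge1$, $R_n=o(n^{1/4})$ and $R_nD_n\log n=o(\sqrt n)$, then
(\ref{expansion}) holds for the process built from $\eps_i-\Delta_i$.
\end{lemma}

\noindent{\it Proof.} It suffices to show that, uniformly in $k$ and $z$,
\begin{equation}\label{partial}
\sum_{i\le k}\big(I\{\eps_i\le z+\Delta_i\}-I\{\eps_i\le z\}\big)
=f(z)\sum_{i\le k}\Delta_i+\op(\sqrt n).
\end{equation}
For a large constant $M$ we may work on the event where $|h|\le MR_n$,
$|\zeta|\le Mn^{-1/2}$, $\sum|V_i|^2\le Mn$, $|e_i|\le\delta_i$, $|\delta|\le1$
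and $\max|\eps_i|\le n/2$. Let $n$ be large. For $|z|>n$ the left side of
(\ref{partial}) vanishes. The Lipschitz property gives
$f(z)^2\le C\,\PP(|\eps_1|\ge n)\le Cn^{-2}$, so the right side is negligible as
well.

Take a $1/n$-net for $h$, an $n^{-2}$-net for $\zeta$, and the grid
$n^{-1}\mathbb Z\cap[-n,n]$ for $z$. Together they have at most
$\exp(CD_n\log n)$ points. Given $(h,\zeta,z)$, choose nearest net points
$h',\zeta'$ and neighbouring grid points $z^+\le z\le z^-$. Put
$v_i^\pm=h_i'+V_i\zeta'\pm(\delta_i+3/n)$. The $i$th summand on the left of
(\ref{partial}) lies between the two values
$$I\{\eps_i\le z^\pm+v_i^\pm\}-I\{\eps_i\le z^\pm\}.$$
Moreover $|v^\pm|\le CR_n$ and $|v^\pm-\Delta|\le2|\delta|+5n^{-1/2}=\op(1)$.

For fixed net points $v^\pm$ is predictable. Subtracting
$F(z^\pm+v_i^\pm)-F(z^\pm)$ from the displayed values gives martingale
differences bounded by one. On our event their predictable variation is at most
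$\|f\|_\infty\sum|v_i^\pm|\le C\sqrt nR_n$. By Freedman (1975), the probability
that such a martingale reaches $x$ in absolute value while its predictable
variation is at most $y$ is at most $2\exp(-x^2/(2x+2y))$. For $x=\eta\sqrt n$
this is at most $2\exp(-c_\eta\sqrt n/R_n)$. A union bound, conditionally on
$\mathcal F_0$, shows that all these martingales are $\op(\sqrt n)$
simultaneously. Finally, Taylor's formula gives
$$\sum_{i\le k}\big(F(z^\pm+v_i^\pm)-F(z^\pm)\big)
=f(z)\sum_{i\le k}\Delta_i+O\big(\sqrt n\,|v^\pm-\Delta|+R_n^2\big),$$
and (\ref{partial}) follows.\hfill$\Box$

\medskip
To prove Lemma \ref{lem-exp}, let $\mathcal F_0$ be generated by the covariates,
$V=0$, and $R_n^2=d_n+n\lambda=o(\sqrt n)$. By (\ref{basic}) and (\ref{trace}),
$|\Delta|=\Op(R_n)$ and $J(\hat\beta-\beta)=\Op(R_n^2/(n\lambda))$. Put
$D=\lceil(R_n\lambda^{-1/2}\log n)^{1/m}\rceil$, and let $e$ be the contribution
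to $\Delta$ of the coordinates $j>D$ of $\hat\beta-\beta$. Then
$h=\Delta-e\in\mathcal V_D$, and with probability tending to one
$$|e_i|\le CD^{-m}J(\hat\beta-\beta)^{1/2}\|X_i\|
\le\delta_i:=\|X_i\|\,(n\log n)^{-1/2}.$$
It remains to check that $R_nD\log n=o(\sqrt n)$. Up to logarithms, $R_nD$ is
$O(n^{1/4+1/(2m)})$ if $n\lambda\ge d_n$. Otherwise $R_n=O(n^{1/8})$ and
$\lambda^{-1/2}\le n^{5/8}$, so it is $O(n^{1/8+3/(4m)})$. Both exponents are
below $1/2$ because $m>2$.\hfill$\Box$

\subsection{Proof of Lemma \ref{lem-gamma}}

{\it Step 1: reduction to a full penalty.} Let
$$U_i=(1,\langle X_i,\phi_1\rangle,\dots,\langle X_i,\phi_{j_0}\rangle),\qquad
Z_i=(\nu_j^{-1/2}\langle X_i,\phi_j\rangle)_{j>j_0},$$
and $\xi_i=(U_i,Z_i)\in\ell^2$. The vectors $g$ have the entries
$\langle v_0,U_i\rangle+\langle v_1,Z_i\rangle$, with $J=\|v_1\|^2$. We may
restrict $v_0$ to the range of the second moment matrix of $U_0$. By the ergodic
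theorem, with probability tending to one and for all such $(v_0,v_1)$,
$$n|v_0|^2\le C\sum_i\langle v_0,U_i\rangle^2\le C'(|g|^2+n\|v_1\|^2).$$
Since $\lambda\le1$ eventually, adding $n\lambda|v_0|^2$ to $N^2$ increases it by
at most a constant factor $C_0$. By (\ref{var}), on this event
$y^\top Hy\le C_0\,y^\top\bar Hy$ for all $y$, where $\bar H$ is the ordinary
ridge hat matrix given by
$$y^\top\bar Hy=\sup_{v\in\ell^2}\Big\{\sum_{i\le n}
L(y_i,\langle v,\xi_i\rangle)-n\lambda\|v\|^2\Big\},\qquad
L(y,g)=|y|^2-|y-g|^2 .$$

Let $q$ attain the minimum in $\kappa_n$. In Steps 2 and 3 we show that
\begin{equation}\label{level}
EQ_l\le Cn\kappa_n\quad\text{whenever }2^l\ge q,\qquad\text{where }
Q_l=\sum_{I\in\mathcal I_l}u_I^\top\bar Hu_I .
\end{equation}

{\it Step 2: from fitting to prediction.} Give index $i$ the vector label
$y_i=(u_I(i))_{I\in\mathcal I_l}$. It satisfies $|y_i|^2\le2$. Split
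$\{1,\dots,n\}$ into its $q$ residue classes modulo $q$, and give each class the
share $a=n\lambda/q$ of the penalty. Then $Q_l$ is at most the sum over the
classes $\mathcal C$ of
$$\Phi(\mathcal C)=\sum_{I\in\mathcal I_l}\sup_v\Big\{\sum_{i\in\mathcal C}
L(u_I(i),\langle v,\xi_i\rangle)-a\|v\|^2\Big\}.$$
Fix a class. Its size $n'$ satisfies $|n'-n/q|<1$ and $n/(2q)\le n'\le2n/q$. For
any ordering $i_1,\dots,i_{n'}$ of the class put
$$A_t=a\,\mathrm{Id}+\sum_{k\le t}\xi_{i_k}\otimes\xi_{i_k},\quad
B_{t,I}=\sum_{k\le t}u_I(i_k)\xi_{i_k},\quad
\Phi_t=\sum_I\langle B_{t,I},A_t^{-1}B_{t,I}\rangle.$$
Then $\Phi_0=0$ and $\Phi_{n'}=\Phi(\mathcal C)$. Let
$\omega_t=\langle\xi_{i_t},A_t^{-1}\xi_{i_t}\rangle\in[0,1)$, and let
$\hat y_t=(\langle\xi_{i_t},A_t^{-1}B_{t-1,I}\rangle)_I$ be the
Vovk--Azoury--Warmuth forecast. The Sherman--Morrison formula gives
$$\Phi_t-\Phi_{t-1}
=2y_{i_t}^\top\hat y_t-\frac{|\hat y_t|^2}{1-\omega_t}+|y_{i_t}|^2\omega_t
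\le L(y_{i_t},\hat y_t)+2\omega_t.$$
Projecting $\hat y_t$ onto the ball of radius $\sqrt2$ does not decrease $L$. The
projected forecast has the form $\psi_t(X_{i_t})$, with a function $\psi_t$ that
is determined by $(i_k,X_{i_k})_{k<t}$. Thus
\begin{equation}\label{regret}
\Phi(\mathcal C)\le\sum_tL\big(y_{i_t},\psi_t(X_{i_t})\big)+2\sum_t\omega_t .
\end{equation}

We have $\sum_t\omega_t\le-\sum_t\log(1-\omega_t)=\log\det(A_{n'}/a)$. Write
$\sigma_j^2=E\langle X_0,\phi_j\rangle^2$, and note that
$n'/a\le2/\lambda=2d_n^{2m+1}$. The inequalities of Hadamard and Jensen give
$$E\sum_t\omega_t\le C\log(2/\lambda)
+\sum_{j>j_0}\log\big(1+Cd_n\sigma_j^2(d_n/j)^{2m}\big)\le C'd_n .$$
For the last step, the $j$th term is at most $Cd_n\sigma_j^2+2m\log_+(d_n/j)$.

{\it Step 3: the forecasts carry little information.} Fix the ordering. The other
indices in $\mathcal C$ are at distance at least $q$ from $i_t$. Apply the
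definition of $b(q)$ twice to separate $X_{i_t}$ from the earlier and the later
ones, and once more to rejoin those two groups. This shows that the joint law of
$X_{i_t}$ and $(X_i)_{i\in\mathcal C\setminus\{i_t\}}$ is within total variation
distance $3b(q)$ of the product law. The values of $L$ in (\ref{regret}) lie in an
interval of length $8$. So for a copy $X'$ of $X_0$ that is independent of
everything else,
$$EL\big(y_{i_t},\psi_t(X_{i_t})\big)\le EL\big(y_{i_t},\psi_t(X')\big)+24\,b(q).$$

Now average over a uniformly random ordering. Given the covariates, $X'$ and
$i_1,\dots,i_{t-1}$, the vector $\psi_t(X')$ is fixed. The conditional mean of
$y_{i_t}$ is the average $\bar y_t$ of the $n'-t+1$ unused labels. As $L$ is
affine in its first argument, the conditional mean of
$L(y_{i_t},\psi_t(X'))$ is $L(\bar y_t,\psi_t(X'))\le|\bar y_t|^2$. The unused
labels are a simple random sample, so
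$$E|\bar y_t|^2\le|\bar y_1|^2+2/(n'-t+1).$$
Each coordinate $\#(I\cap\mathcal C)/n'-\#I/n$ of $\bar y_1$ is at most $2/n'$ in
absolute value, and there are at most $n/q\le2n'$ coordinates. Hence
$n'|\bar y_1|^2\le8$. Since $\log n=O(d_n)$ by (b.3), inequality (\ref{regret})
yields $E\Phi(\mathcal C)\le24n'b(q)+Cd_n$. Summing over the classes proves
(\ref{level}).

{\it Step 4: the maximum over $k$.} Let $l_0$ be minimal with
$2^{l_0}\ge n\kappa_n$, and note that $n\kappa_n\ge q$. Write $u_k$ as a sum with
at most one term from each level $l\ge l_0$, plus a term $u_I$ with
$\#I\le2n\kappa_n$. The eigenvalues of $\bar H$ lie in $[0,1]$, so
$$\max_k(u_k^\top\bar Hu_k)^{1/2}\le(2n\kappa_n)^{1/2}
+\sum_{l_0\le l\le\log_2n}Q_l^{1/2}.$$
The sum has at most $1+\log_2(1/\kappa_n)$ terms. The lemma follows from
(\ref{level}) and Step 1.\hfill$\Box$

\subsection{Proof of Theorem \ref{theo-mix}}

For $I\in\mathcal I_l$ we have
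$|Hu_I|^2\le u_I^\top Hu_I\le\min(2^l,4n\Gamma_n)$. Also
$E(v^\top\eps)^4\le C|v|^4$ for fixed $v$. Given the covariates, the $L^4$ norm of
$\max_k|u_k^\top H\eps|$ is therefore at most
$$C\sum_{l\ge0}(n2^{-l})^{1/4}\min(2^l,4n\Gamma_n)^{1/2}
\le C'\sqrt n\,\Gamma_n^{1/4}.$$
By Lemma \ref{lem-gamma}, for all $\beta$-mixing covariates,
\begin{equation}\label{noise}
\max_k|u_k^\top H\eps|=\op(\sqrt n).
\end{equation}
By (\ref{bias}), $\max_k(u_k^\top r)^2\le nJ(\beta)\cdot n\lambda\Gamma_n$. This is
$\op(n)$ by Lemma \ref{lem-gamma} and the assumption. Hence
$\max_k|u_k^\top\Delta|=\op(\sqrt n)$, and Lemma \ref{lem-exp}
applies.\hfill$\Box$

\subsection{Proof of Theorem \ref{theo-counter}}

{\it Parameters.} Let $\mathcal J$ be an infinite subset of
$\{j>j_0:\beta_j\neq0\}$. For increasing integers $n_j$, $j\in\mathcal J$, put
$$p_j=\frac j{n_j},\quad
q_j=\Big\lfloor\frac12\Big(\frac{n_j}{8j^3}\Big)^{1/s}\Big\rfloor,\quad
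a_j=\frac{j\sqrt{n_j}}{|\beta_j|q_j},\quad
\lambda_j^*=\frac{j^4}{\beta_j^2q_j}.$$
We require $q_j\ge1$ and $a_j\le1$, and we show below that
\begin{equation}\label{claim}
\inf_{\lambda\ge\lambda_j^*}T_n(\lambda)\to\infty\quad
\text{in probability as $j\to\infty$ in $\mathcal J$, for }n_j\le n\le4n_j .
\end{equation}
For fixed $j$ and $n_j\to\infty$, the number $a_j$ is of order
$n_j^{1/2-1/s}\to0$ and $\lambda_j^*$ is of order $n_j^{-1/s}$. So the $n_j$ can be
chosen such that the requirements hold and $\lambda_{n_j}\ge\lambda_j^*$. This
gives the first assertion. For the second, let $\mathcal J$ consist of all
sufficiently large even $j$, and let $n_j=2^j$. Then
$a_j\le Cj^{K+4}2^{j(1/2-1/s)}\le1$ and
$\lambda_j^*\le Cj^{2K+7}2^{-j/s}\le(4n_j)^{-\rho}$, and the intervals
$[n_j,4n_j]$ cover all large $n$.

{\it The covariates.} A cycle has type $j\in\mathcal J$ with probability $p_j$. It
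then consists of $q_j$ values $a_j\phi_j$ followed by $q_j$ values $-a_j\phi_j$.
With the remaining probability it consists of one value, drawn from an arbitrary
law on the unit ball of the closed span of $\{\phi_j:j\notin\mathcal J\}$. Since
$$\sum_jp_j(2q_j)^s\le\sum_j(8j^2)^{-1}\le1/4,$$
this is well defined, $E\tau^s<\infty$ and $E(\tau-1)\le1/4$.

Attach independent cycles, of lengths $\tau_i$, to all times $i\in\mathbb Z$. Say
that $i$ covers the times $i+1,\dots,i+\tau_i-1$, and call a time free if it is
not covered. A given time is free with probability at least $3/4$. By the ergodic
theorem there are free times arbitrarily far in the past. Starting at a free
time, run the cycle attached to it, then the cycle attached to the first time
after its end, and so on. Every such run starts a cycle at each later free time.
Hence the runs are consistent, and they define a stationary regenerative sequence
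$(X_i)$.

The run started at time $1$ is independent of $(X_i)_{i\le0}$, and it agrees with
$(X_i)$ from the first positive free time on. So $b(q)$ is at most twice the
probability that no time in $[1,q]$ is free. In that event either some $i\le0$
covers a time beyond $q/2$, or the indices in $[1,q]$ cover at least $q/2$ times.
Thus
$$b(q)\le2E[\tau I\{\tau>q/2\}]+2\,\PP\Big(\sum_{i=1}^q(\tau_i-E\tau)\ge q/4\Big).$$
Both terms tend to zero. Both are $O(q^{1-s})$ by Markov's inequality and the
bound $E|\sum_{i=1}^q(\tau_i-E\tau)|^s\le2qE|\tau-E\tau|^s$ of von Bahr and Esseen
(1965).

{\it The estimator.} Let $n_j\le n\le4n_j$ and $j\to\infty$. With probability
tending to one the first $\lfloor n_j/2\rfloor$ cycles that start after time $0$
end before $n_j$, and one of them has type $j$. A given time lies in a cycle of
type $j$ with probability at most $2q_jp_j\to0$. So we may assume that the sample
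contains a complete cycle of type $j$ and no incomplete one.

The entries of $x_j$ then sum to zero. Where they are nonzero, $X_i$ is a multiple
of $\phi_j$. The $j$th normal equation therefore gives
$$\hat\beta_j=\frac{\beta_j|x_j|^2+x_j^\top\eps}{|x_j|^2+n\lambda\nu_j}.$$
We have $E|x_j|^2\le2nq_jp_ja_j^2=2n\lambda_j^*/j$, while
$|x_j|^2\ge2q_ja_j^2\ge j^2/\beta_j^2$. Also $x_j^\top\eps=\Op(|x_j|)$. Hence
$\sup_{\lambda\ge\lambda_j^*}|\hat\beta_j|=\Op(|\beta_j|/j)$. With probability
tending to one, $\eta=a_j(\hat\beta_j-\beta_j)$ thus satisfies
$2|\eta|\ge a_j|\beta_j|$ for all $\lambda\ge\lambda_j^*$.

{\it The test statistic.} Let $(k_0,k_1]$ and $(k_1,k_2]$ be the two halves of the
first complete cycle of type $j$. Let $F^+$ and $F^-$ be the empirical
distribution functions of the errors on them. Their positions depend only on the
covariates, so $\|F^\pm-F\|_\infty=\Op(q_j^{-1/2})$. With
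$z'=z+\hat\alpha-\alpha$,
$$2\hat G_n(\tfrac{k_1}n,z)-\hat G_n(\tfrac{k_0}n,z)-\hat G_n(\tfrac{k_2}n,z)
=\frac{q_j}{\sqrt n}\big(F^+(z'+\eta)-F^-(z'-\eta)\big).$$
Every distribution function satisfies $\sup_z(F(z+h)-F(z))\ge c\min(h,1)$ for
$h>0$, as one sees by subdividing an interval of mass at least $1/2$. Since
$a_j|\beta_j|\le1$ eventually,
$$4\inf_{\lambda\ge\lambda_j^*}T_n(\lambda)
\ge\frac{c\,q_ja_j|\beta_j|}{\sqrt n}-\Op(1)\ge\frac{cj}2-\Op(1).$$
This proves (\ref{claim}).\hfill$\Box$

\subsection{Proof of Theorem \ref{theo-reg}}

By Lemma \ref{lem-exp} and (\ref{noise}) it remains to bound $\max_k|u_k^\top r|$.
The intercept is not penalized, so $\sum_ir_i=0$ and
$u_k^\top r=\sum_{i\le k}r_i$.

The sample consists of an initial piece, $M\le n$ complete cycles and a final
piece. The largest length $\tau^*$ among these is $\op(n^{1/s})$, because
$E\tau^s<\infty$. On each of them $\sum|r_i|\le(\tau^*)^{1/2}|r|$. Let
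$W_1,\dots,W_M$ be the sums of the $r_i$ over the complete cycles. Then
$$\sum_lW_l^2\le\tau^*|r|^2,\qquad\Big(\sum_lW_l\Big)^2\le4\tau^*|r|^2 .$$

The event $\{M=l\}$ depends on the first $l$ cycles only through their total
length. So given $M$, the two end pieces and the unordered collection of complete
cycles, the order of these cycles is uniform. Reordering the covariates reorders
the entries of $r$ in the same way. For real numbers $W_l$ and a uniform
permutation $\pi$, the rearrangement inequality of Garsia (1970) states that
$$E\max_{k}\Big(\sum_{l\le k}W_{\pi(l)}\Big)^2
\le C\Big(\sum_lW_l^2+\Big(\sum_lW_l\Big)^2\Big)$$
with a universal constant. By (\ref{bias}), the conditional mean of
$\max_k(u_k^\top r)^2$ is therefore at most
$C\tau^*n\lambda J(\beta)=\op(n)$.\hfill$\Box$

\subsection{Proof of Theorem \ref{theo-lower}}

We use the inequality of Anderson (1955): if $Z$ is a centered Gaussian vector and
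$A$ is a symmetric convex set, then $\PP(Z+v\in A)\le\PP(Z\in A)$ for all $v$.

{\it Part (ii).} By (\ref{bias}), $\max_k|u_k^\top r|=o(\sqrt n)$. So Lemma
\ref{lem-exp} gives
$$\sup|\hat G_n-G_n|=(2\pi n)^{-1/2}\max_k|u_k^\top H\eps|+\op(1).$$
Given the covariates, adding an independent $\mathcal N(0,\mathrm{Id}-H^2)$ vector
to $H\eps$ produces a standard normal vector. By Anderson's inequality,
$$\PP\big(\max_k|u_k^\top H\eps|\le y\sqrt n\big)
\ge\PP\big(\max_k|B(k/n)|\le y\big)\ge\mathcal K(y).$$
The claim follows since $\mathcal K$ is continuous.

{\it Part (i), an auxiliary experiment.} Let $O_1,O_2,\dots$ be independent
stationary Ornstein--Uhlenbeck processes with covariance $e^{-|t-t'|}$. For given
$j$ and $n$ let $\Xi=(O_l(i/n))_{i\le n,\,l\le j}$. We observe $\Xi$ and
$y=\Xi v+\eps$, where $v\sim\mathcal N(0,(j/n)\mathrm{Id})$ is independent of
$(\Xi,\eps)$.

The posterior mean $\hat v$ is the ridge estimator with penalty $(n/j)|v|^2$. Let
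$H_j$ be its hat matrix and $\Delta=\Xi(\hat v-v)$. Given the observations,
$\Delta$ has the law $\mathcal N(0,H_j)$, while $\eps-\Delta=y-\Xi\hat v$ is known.
For fixed $j$ the vector $\Delta$ lies in the column space of $\Xi$, and
$E|\Delta|^2\le j$. By Lemma \ref{lem-net}, for $n$ large enough,
\begin{equation}\label{aux1}
\PP\Big(\max_k\big|G_n(\tfrac kn,0)-\hat G_n(\tfrac kn,0)
+(2\pi n)^{-1/2}u_k^\top\Delta\big|>1/j\Big)\le1/j,
\end{equation}
where $\hat G_n$ is now built from $y-\Xi\hat v$.

Next, $n^{-1}u_k^\top(\mathrm{Id}-H_j)u_k=\min_v\{n^{-1}|u_k-\Xi v|^2+|v|^2/j\}\le1$.
Put
$$e_j(t)=E\min_{v\in\R^j}\Big\{\int_0^1\Big(I\{t'\le t\}-t
-\sum_{l\le j}v_lO_l(t')\Big)^2dt'+|v|^2/j\Big\}.$$
By Riemann approximation and Fatou's lemma, for $n$ large enough,
\begin{equation}\label{aux2}
n^{-1}E\,u_{\nt}^\top(\mathrm{Id}-H_j)u_{\nt}\le e_j(t)+1/j
\quad\text{for all }t\in2^{-j}\mathbb Z\cap[0,1].
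\end{equation}
The law of $O_1$ has full support in $L^2([0,1])$, so the sequence $(O_l)$ is
almost surely dense. Hence $e_j(t)\to0$ as $j\to\infty$.

Let $n_j$ be increasing and so large that (\ref{aux1}) and (\ref{aux2}) hold for
$n=n_j$. Adding to $\Delta$ a conditionally independent
$\mathcal N(0,\mathrm{Id}-H_j)$ vector gives a standard normal vector. So by
(\ref{aux2}) the finite-dimensional distributions of
$n_j^{-1/2}u_{\lfloor n_jt\rfloor}^\top\Delta$ at dyadic $t$ converge to those of
$B$. Now let $\tilde G_{n_j}$ be any function of the observations and of
independent randomness. Apply (\ref{aux1}), and then Anderson's inequality
conditionally on the observations and this randomness. We get
\begin{align}
&\limsup_j\PP\big(\sup|\tilde G_{n_j}-G_{n_j}|\le x\big)\notag\\
&\qquad\le\limsup_j\PP\big(\max_k|u_k^\top\Delta|\le(2\pi n_j)^{1/2}(x+1/j)\big)
\le\mathcal K(\sqrt{2\pi}\,x).\label{bayes}
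\end{align}

{\it Part (i), embedding into one model.} Split $\mathbb N$ into consecutive blocks
$\mathcal L_j$ of sizes $j=1,2,\dots$, and set
$$\langle X_i,\phi_l\rangle=2^l(j/n_j)^{1/2}\,O_l(i/n_j),\qquad l\in\mathcal L_j .$$
With $C_j=j\sum_{l\in\mathcal L_j}4^l$, the left side of (\ref{memory}) is at most
$\sum_jC_j\min(2,n/n_j)$. Choose $k_j$ with $h_{k_j}\ge2^{j+1}C_j$, and require in
addition that $n_j\ge2^jC_jk_j$. Then the $j$th term is at most $2^{-j}h_n$, both
for $n\ge k_j$ and for $n<k_j$. This proves (\ref{memory}) and, for $n=1$, that
$E\|X_0\|^2<\infty$.

Give the slope independent coefficients $\beta_l\sim\mathcal N(0,4^{-l})$. Then
$J(\beta)<\infty$ almost surely. At sample size $n_j$ reveal all $\beta_l$ with
$l\notin\mathcal L_j$, and subtract their contribution from the responses. What
remains is the auxiliary experiment together with independent randomness. So
(\ref{bayes}) holds for the probabilities averaged over the prior. By Fatou's
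lemma the prior mean of $\liminf_j\PP_\beta(\sup|\tilde G_{n_j}-G_{n_j}|\le x)$ is
at most $\mathcal K(\sqrt{2\pi}\,x)$. The same bound then holds for a set of slopes
of positive prior probability.\hfill$\Box$

\subsection{Proof of Theorem \ref{theo-lag}}

Keep $H$, $\mu$ and $r$ as defined without lags, and put $M=\mathrm{Id}-H$. Let $V$
be the $n\times p$ matrix of lagged responses, and let $\zeta=\hat\gamma-\gamma$.
The pair $(\hat\alpha,\hat\beta)$ is the fit to $\mu+\eps-V\zeta$, and
$$V^\top MV\zeta=V^\top(r+M\eps),\qquad
\Delta:=\eps-\hat\eps=H\eps-r+MV\zeta .$$

Write $V=V'+V''$, where $V'$ depends only on $(X_i)$ and $V''$ contains the lags of
the centered autoregression driven by the errors. The columns of both matrices
have norm $\Op(\sqrt n)$. The columns of $V''$ have covariance matrices of bounded
operator norm. Conditioning on $(X_i)$ shows that $V'^\top MV''$ and
$V'^\top M\eps$ are $\Op(\sqrt n)$. By (\ref{trace}) and the Cauchy--Schwarz
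inequality, $V''^\top HV''$ and $V''^\top H\eps$ are $\Op(d_n)$. The martingale
$V''^\top\eps$ is $\Op(\sqrt n)$, and so is $V^\top r$, because $|r|=O(1)$. Finally,
$V'^\top MV'$ is positive semidefinite, and $n^{-1}V''^\top V''$ converges to a
nonsingular autocovariance matrix. Hence $|\zeta|=\Op(n^{-1/2})$ and
$|V\zeta|=\Op(1)$.

The bound (\ref{basic}) on $N(\hat\alpha-\alpha,\hat\beta-\beta)$ thus changes by
$\Op(1)$ only. So the proof of Lemma \ref{lem-exp} applies, with the term $V\zeta$
in Lemma \ref{lem-net} and with $\mathcal F_0$ generated by $(X_i)$ and
$(\eps_i)_{i\le0}$. It gives (\ref{expansion}). The terms $H\eps$ and $r$ were
treated in the proof of Theorem \ref{theo-mix}. For the last term,
$$\max_k|u_k^\top MV\zeta|\le|\zeta|\max_k|V^\top u_k|+(n\Gamma_n)^{1/2}|V\zeta|
=\op(\sqrt n)$$
by the ergodic theorem for $(Y_i)$ and Lemma \ref{lem-gamma}.\hfill$\Box$

\section*{References}
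\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ab\'el\`es, B., Clerico, E. and Neu, G. (2024). Generalization bounds for
mixing processes via delayed online-to-PAC conversions. arXiv:2406.12600.
\item Agarwal, A. and Duchi, J. C. (2013). The generalization ability of online
algorithms for dependent data. {\it IEEE Trans. Inform. Theory} 59, 573--587.
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a
symmetric convex set and some probability inequalities. {\it Proc. Amer. Math.
Soc.} 6, 170--176.
\item Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line
density estimation with the exponential family of distributions. {\it Machine
Learning} 43, 211--246.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute
moment of a sum of random variables, $1\le r\le2$. {\it Ann. Math. Statist.} 36,
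299--303.
\item Bai, J. (1994). Weak convergence of the sequential empirical processes of
residuals in ARMA models. {\it Ann. Statist.} 22, 2051--2061.
\item Bickel, P. J. and Wichura, M. J. (1971). Convergence criteria for
multiparameter stochastic processes and some applications. {\it Ann. Math.
Statist.} 42, 1656--1670.
\item Davydov, Yu. A. (1973). Mixing conditions for Markov chains. {\it Theory
Probab. Appl.} 18, 312--328.
\item Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity
for nonparametric learning: an empirical process approach. arXiv:2401.08978.
\item Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for
absolutely regular empirical processes. {\it Ann. Inst. H. Poincar\'e Probab.
Statist.} 31, 393--427.
\item Freedman, D. A. (1975). On tail probabilities for martingales. {\it Ann.
Probab.} 3, 100--118.
\item Garsia, A. M. (1970). {\it Topics in Almost Everywhere Convergence}. Markham,
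Chicago.
\item Goodness-of-fit testing for the error distribution in functional linear
models (2025). arXiv:2511.23137.
\item Granger, C. W. J. (1980). Long memory relationships and the aggregation of
dynamic models. {\it J. Econometrics} 14, 227--238.
\item Koul, H. L. (1996). Asymptotics of some estimators and sequential residual
empiricals in nonlinear time series. {\it Ann. Statist.} 24, 380--404.
\item Koul, H. L. (2002). {\it Weighted Empirical Processes in Dynamic Nonlinear
Models}. Springer, New York.
\item Lorek, P. and Kulik, R. (2011). Empirical process of residuals for regression
models with long memory errors. arXiv:1102.4368.
\item Neumeyer, N. and Selk, L. (2024). Testing for changes in the error
distribution in functional linear models. arXiv:2411.04522.
\item Nobel, A. and Dembo, A. (1993). A note on uniform laws of averages for
dependent processes. {\it Statist. Probab. Lett.} 17, 169--172.
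\item Phillips, P. C. B. (1998). New tools for understanding spurious regressions.
{\it Econometrica} 66, 1299--1325.
\item Picard, D. (1985). Testing and estimating change-points in time series.
{\it Adv. Appl. Probab.} 17, 841--867.
\item Rice, J. (1986). Convergence rates for partially splined models. {\it Statist.
Probab. Lett.} 4, 203--208.
\item Selk, L. and Neumeyer, N. (2013). Testing for a change of the innovation
distribution in nonparametric autoregression: the sequential empirical process
approach. {\it Scand. J. Statist.} 40, 770--788.
\item Utreras, F. I. (1988). Convergence rates for multivariate smoothing spline
functions. {\it J. Approx. Theory} 52, 1--27.
\item Vovk, V. (2001). Competitive on-line statistics. {\it Int. Stat. Rev.} 69,
213--248.
\item Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to
functional linear regression. {\it Ann. Statist.} 38, 3412--3444.
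\end{list}

\end{document}
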